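# The complexity of consistent gain attribution for tree ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Users of tree ensembles often rank features by gain, the reduction in squared error that they bring to a dataset. The usual gain scores are inconsistent, and Lundberg and Lee (2017) left open the fast computation of their SHAP replacement. We study this problem when conditional expectations are taken on the dataset itself and the axioms must hold exactly, on each dataset separately. In this setting the axioms do not determine SHAP, so hardness of SHAP does not rule out a fast substitute. Here we prove lower bounds for all substitutes. Unless NP = RP, no consistent, anonymous method whose attributions sum to the total gain can even rank the features in polynomial time. If anonymity is replaced by equal treatment and additivity, the problem is governed by the search class PPADS. In particular, finding a weighted list of feature orderings that treats interchangeable features equally is PPADS-complete under Turing reductions. The lower bounds hold for ensembles of stumps on integer-valued features. We also show that all these axioms can be met within the polynomial hierarchy, although SHAP itself is #P-hard.

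## 1 Introduction

Gain is a standard way to summarize which features matter to a tree ensemble. Lundberg and Lee (2017) showed that the usual gain scores are *inconsistent*: a feature can lose credit when its contribution grows. They argued for SHAP values because these are singled out by a few desirable properties. They gave a fast algorithm for individual predictions, and named a dataset-level algorithm for gain as future work.

Later progress depends on how conditional expectations are defined. If they are estimated from the node covers of each tree, SHAP values for squared error can be computed in polynomial time (Jiang et al., 2025; Guha, 2026). These estimates generally differ from the conditional expectations of the data. For the latter, Van den Broeck et al. (2021) proved that instance-level SHAP is #P-hard. Levi-Yosefi et al. (2026) prove #P-hardness for a dataset-wide Shapley value, Barceló et al. (2025) study the tractability of other power indices, and Uribarri and Matakos (2026) bound the evaluations needed for exact Shapley values.

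These results concern prescribed formulas. A user who adopted SHAP for its properties would accept any formula that has them, and on a fixed dataset there can be many. Here we bound the cost of the properties themselves. The table summarizes the results, with terms defined in Section 2. Each upper bound means that some method with the listed properties runs in polynomial time with the stated oracle.

| Required properties | Every such method | Some such method |
|---|---|---|
| Global accuracy, consistency, additivity | | No oracle |
| The above and equal treatment | Decides every promise problem that reduces to PPADS | PPADS oracle |
| The above and strict consistency | NP-hard | NP oracle |
| Global accuracy, consistency, anonymity | Not polynomial time unless NP = RP | $\Sigma_2^p$ oracle |

All results use the conditional expectations of the dataset and require the properties exactly. The lower bounds use features with polynomially many integer values. They do not prevent approximating SHAP by sampling.

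We begin with a dataset on which the properties do not determine SHAP (Section 2). We next encode Boolean formulas in the gain of stump ensembles (Section 3) and derive the lower bounds (Sections 4 and 5). We finish with the upper bounds (Section 6).

## 2 SHAP values are not the only consistent gain attributions

A dataset is a list of $n$ integer rows, with repeats allowed, on a set $N$ of $M$ features. A model $f$ is a tree ensemble with rational leaf values, and a *stump* is a tree with one split. For a row $x$, let $f_x(S)=E[f\mid x_S]$ be the mean of $f$ over the rows that agree with $x$ on $S\subseteq N$. As in the gain example of Lundberg and Lee, the labels equal the model outputs. The residual error and the *gain game* are

$$R_f(S)=\sum_x\big(f(x)-f_x(S)\big)^2,\qquad G_f(S)=R_f(\emptyset)-R_f(S).$$

For a set function $v$ and $i\notin S$, write $\Delta_iv(S)=v(S\cup\{i\})-v(S)$. The SHAP value for gain is

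$$\phi_i(f)=\sum_{S\subseteq N\setminus\{i\}}\frac{|S|!\,(M-|S|-1)!}{M!}\,\Delta_iG_f(S).\tag{1}$$

Up to scale, this is the Shapley effect (Owen, 2014) under the empirical distribution.

**Definition 1.** A *gain attribution method* assigns a vector $\gamma(f)\in\mathbb Q^N$, of polynomial bit length, to each dataset and model. It has one of the following properties if the condition holds on every dataset, for all models $f,f',f''$.

- **Global accuracy:** $\sum_i\gamma_i(f)=G_f(N)$.
- **Consistency:** if $\Delta_iG_{f'}\ge\Delta_iG_f$ everywhere, then $\gamma_i(f')\ge\gamma_i(f)$. *Strict consistency* also requires a strict conclusion when the premise is strict for some $S$.
- **Equal treatment:** if exchanging $i$ and $j$ leaves $G_f$ unchanged, then $\gamma_i(f)=\gamma_j(f)$.
- **Anonymity:** if a permutation $\sigma$ satisfies $G_{f'}(\sigma S)=G_f(S)$ for all $S$, then $\gamma_{\sigma(i)}(f')=\gamma_i(f)$ for all $i$.
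- **Additivity:** if $G_{f''}=G_f+G_{f'}$, then $\gamma(f'')=\gamma(f)+\gamma(f')$.

SHAP has all these properties, and anonymity implies equal treatment. Missingness plays no role because every feature is observed. The properties compare models on the same data and never compare two datasets.

On the class of all games, global accuracy, consistency and anonymity force Equation 1 (Young, 1985). The same holds on several large subclasses (Pintér, 2015). The gain games of one dataset, however, span at most $n^2$ dimensions, and uniqueness can fail badly.

**Theorem 1.** *For every $r\ge2$ there is a dataset with $2^r$ rows and $M=2^r-1$ binary features on which the following holds. For any nonconstant stump, SHAP gives the split feature a fraction $r/M$ of the gain, while another globally accurate, consistent, anonymous and additive method gives it all of the gain.*

*Proof.* Index rows by $u\in\mathbb F_2^r$ and features by nonzero $a\in\mathbb F_2^r$. Feature $a$ has value $\langle a,u\rangle$ in row $u$. Conditioning on $S$ keeps the Fourier coefficients indexed by the span of $S$, so

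$$G_f(S)=n\sum_{0\ne a\in\operatorname{span}S}\hat f(a)^2 .$$

Thus $\gamma_a(f)=G_f(\{a\})$ is globally accurate on this dataset. It equals $\Delta_aG_f(\emptyset)$, so it has the other three properties. On other datasets, use SHAP.

For a stump on $a$, this method gives all the gain to $a$. The SHAP share of $a$ is the probability that $a$ lies outside the span of its predecessors in a random ordering. By linear symmetry, this probability is the same for every $a$. Every ordering has exactly $r$ such features, so the probability is $r/M$. ∎

A lower bound for all consistent methods therefore cannot rest on the uniqueness theorem.

## 3 Stump ensembles can encode formulas in their gain

For a subset $S$, put $y_j=1$ if $j\notin S$ and $y_j=0$ otherwise, and let $y^E=\prod_{j\in E}y_j$. We identify functions of $S$ with functions of $y$. A *test* is a 0/1 function given as a conjunction of constraints, each on at most three of the $y_j$. Let $b(S)$ count the sets of at most three features that meet $S$. This depends only on $|S|$.

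We show that any combination of tests is a gain game, once a multiple of the symmetric game $b$ is added.

**Lemma 1.** *Given tests $g_1,\dots,g_p$, one can build in polynomial time a dataset with the following property. For every rational linear combination $v$ of the tests and every sufficiently large rational $\lambda$, some stump ensemble $f$ has*

$$G_f=\lambda b+v-v(\emptyset).\tag{2}$$

*For $v=0$, every rational $\lambda\ge0$ works. A common $\lambda$ and models for all $v\in\{0,\pm g_1,\dots,\pm g_p\}$ can be computed in polynomial time.*

*Proof.* **Blocks.** Let $\alpha,\beta$ be multilinear polynomials in $y$ with nonnegative integer coefficients, where $\alpha(0)\ge1$ and $\beta(0)=0$. The *block* $(\alpha,\beta)$ has one row for each monomial $y^E$ of $\alpha$ and one for each monomial of $\beta$, counted with multiplicity. On features outside $E$, the row takes a base value shared by the block. On features in $E$, it takes a value used by no other row. Different blocks use disjoint intervals of values.

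Give the $\alpha$-rows output $t$ and the $\beta$-rows output $0$, then subtract the block mean. The number $t$ may differ between blocks. These outputs come from a stump ensemble. Indeed, the indicator of a block is a sum of two stumps, as is the indicator of a row with $E\neq\emptyset$, and the rows of a block with $E=\emptyset$ share one output.

For $S\ne\emptyset$, the rows of a block with $E\cap S=\emptyset$ agree on $S$ with each other and with no other row. Every remaining row is alone. So the block contributes

$$t^2\,\frac{\alpha(y)\beta(y)}{\alpha(y)+\beta(y)}\tag{3}$$

to $R_f(S)$. This also holds for $S=\emptyset$, since every block has mean zero.

Let $e$ be a polynomial with nonnegative integer coefficients and $e(0)=0$. For an integer $w\ge2$, put $\rho_w(e)=e/(w+e)$. We use three types of block, reducing products by $y_j^2=y_j$.

| Type | $\alpha$ | $\beta$ | $\alpha\beta/(\alpha+\beta)$ |
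|---|---|---|---|
| I | $1$ | $y^E$ | $y^E/2$ |
| II | $w$ | $e$ | $w\,\rho_w(e)$ |
| III | $w(1+e)$ | $e(1+e)$ | $w\,[\,e-(w-1)\rho_w(e)\,]$ |

Types II and III supply $\rho_w(e)$ with opposite signs. This lets us cancel terms even though $t^2\ge0$.

**Interpolation.** Fix a test $g$. Its number of violated constraints is an integer polynomial $q$ of degree at most three, with polynomially bounded coefficients. Write $q=q(0)+q_+-q_-$, where $q_\pm$ have nonnegative coefficients and no constant term. Set

$$e=q_++\big(q_+(\mathbf 1)+1\big)q_-,\qquad K=e(\mathbf 1).$$

Division with remainder recovers $q_+$ and $q_-$ from $e$. Hence $g-g(N)=F(e)$ for an explicit function $F$ on $\{0,\dots,K\}$ with $F(0)=0$.

The Cauchy matrix $\big(1/(w+k)\big)$, with $2\le w\le K+1$ and $1\le k\le K$, is invertible. So $F$ is a rational combination of $\rho_2,\dots,\rho_{K+1}$, computable in polynomial time. Interpolation of this kind is standard in hardness proofs for Shapley values.

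**Assembly.** Include type II and III blocks for each test and each such $w$, and type I blocks for all $E$ with $1\le|E|\le3$. Suppose for now that each block can be scaled by any nonnegative rational.

Expand $v(N)-v$ in the functions $\rho_w(e)$. Use type II for the positive coefficients and type III for the negative ones. The resulting residual is

$$v(N)-v+\sum_{1\le|E|\le3}\mu_E\,y^E$$

for some rationals $\mu_E\ge0$, which can all be zero when $v=0$. For $\lambda\ge\max_E\mu_E$, type I blocks raise every $\mu_E$ to $\lambda$. Subtracting the residual from its value at $\emptyset$ gives Equation 2.

Finally, we obtain the scale factors as sums of squares $t^2$ over several copies of each block. Four copies suffice for every nonnegative rational, by Lagrange's theorem. For the $2p+1$ models that we must compute, first find their scale factors. Write each as $c/d=cd/d^2$, and use the binary expansion of $cd$ to split it into polynomially many squares. Include that many copies of every block, and at least four. ∎

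## 4 Anonymity or strict consistency makes attribution hard

The idea is to place the solution of a formula in a game that is symmetric except at one subset. The axioms force a method to detect such a subset when its location is known. Anonymity then forces the method to detect it anywhere.

**Theorem 2.** *The following hold even if the properties are required only for stump ensembles.*

*(a) If a globally accurate, consistent and anonymous method can sort the features of stump ensembles by attribution in polynomial time, then NP = RP.*

*(b) Every strictly consistent method is NP-hard to compute. SHAP for gain is #P-hard.*

*Proof.* Take a 3-CNF formula with $r$ variables, and use features $1,\dots,2r$. Let $g(S)=1$ when $S$ contains exactly one of $t$ and $r+t$ for each $t\le r$, and the assignment that makes variable $t$ true when $t\in S$ satisfies the formula. This is a test.

(a) Here $M=2r$. For $1\le s\le M$, let $\delta_s$ test whether $S=\{1,\dots,s\}$. Lemma 1 gives one dataset with models for $B+g$ and all $B\pm\delta_s$, where $B=\lambda b$.

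Let $\varepsilon=\pm1$. By anonymity, in the game $B+\varepsilon\delta_s$ the first $s$ features receive a common value $B(N)/M+p(s,\varepsilon)$. The others receive a common value $B(N)/M+q(s,\varepsilon)$. Global accuracy gives

$$p(M,\varepsilon)=\varepsilon/M,\qquad s\,p(s,\varepsilon)+(M-s)\,q(s,\varepsilon)=0\quad(s<M).$$

Since $\Delta_{s+1}\delta_s=-\Delta_{s+1}\delta_{s+1}$, consistency applied in both directions gives

$$q(s,\varepsilon)=p(s+1,-\varepsilon).$$

By downward induction on $s$, the sign of $p(s,\varepsilon)$ is $\varepsilon$ and the sign of $q(s,\varepsilon)$ is $-\varepsilon$. In particular, the first $r$ features strictly outrank the others in $B+\delta_r$.

If the formula has exactly one solution, then $B+g$ is a relabeling of $B+\delta_r$. By anonymity, its top $r$ features spell out the solution. Valiant and Vazirani (1986) proved that NP = RP if the solutions of uniquely satisfiable formulas can be found in polynomial time.

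(b) Add a feature $0$ and apply Lemma 1 to $v=(1-y_0)g$, so that $\Delta_0v=g\ge0$. Compare the attributions of feature $0$ in $B+v$ and in $B$. They are equal if the formula is unsatisfiable, and otherwise the first is strictly larger. For SHAP, Equation 1 shows that the difference is $r!\,r!/(2r+1)!$ times the number of solutions. ∎

## 5 Equal treatment forces additive methods to detect sinks

Equal treatment is the form of symmetry often stated in work on feature attribution. It does not relate different games, so the last step of Theorem 2(a) is unavailable. It turns out to have a different cost.

Call a method *admissible* if it satisfies global accuracy, consistency, additivity and equal treatment. Feature orderings give natural candidates. Let $\pi_{<i}$ be the set of features before $i$ in an ordering $\pi$. A list of orderings with rational probabilities $p_\pi$ defines the random order value (Weber, 1988)

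$$\gamma_i(f)=\sum_\pi p_\pi\,\Delta_iG_f(\pi_{<i}).\tag{4}$$

This is always globally accurate, consistent and additive. One fixed ordering therefore gives the first row of the table in Section 1. We call a list *balanced* for a dataset if Equation 4 also satisfies equal treatment there. SHAP uses the balanced list of all $M!$ orderings.

**Definition 2.** An instance of SINK consists of circuits $\mathrm{succ},\mathrm{pred}:\{0,1\}^\ell\to\{0,1\}^\ell$ with $\mathrm{pred}(0)=0\ne\mathrm{succ}(0)$. The task is to find a *sink*, meaning a string $u$ with $\mathrm{pred}(\mathrm{succ}(u))\ne u$.

A sink exists because the path leaving $0$ must end. PPADS is the class of total NP search problems that reduce to SINK, and it contains PPAD (Papadimitriou, 1994; Beame et al., 1998).

**Theorem 3.** *From a SINK instance and a circuit that labels each string $0$ or $1$, one can build in polynomial time a dataset with a distinguished feature $0$, and stump ensembles $f,f'$, such that:*

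*(a) Every balanced list contains an ordering from which a sink can be read in polynomial time.*

*(b) For every admissible method, $\gamma_0(f)-\gamma_0(f')$ is zero if all sinks have label $0$, and positive if all sinks have label $1$.*

The proof treats the attribution of feature $0$ as a way of weighing sets of strings. The axioms force the sources and the sinks to have equal weight, and force the known source to have positive weight. This counting argument resembles the one that links PPADS to Sherali–Adams proofs (Göös et al., 2022).

*Proof.* We use features $0,1,\dots,m$ and a polynomial list $\mathcal L$ of tests on $y_1,\dots,y_m$. The list consists of the tests named in Steps 3 to 5. For $g\in\mathcal L$ and distinct $i,j\ge1$, let $g_{10}$ and $g_{01}$ be $g$ with $(y_i,y_j)$ fixed to $(1,0)$ and $(0,1)$. Apply Lemma 1 to all the tests

$$y_0g,\quad y_0y_ig_{10},\quad y_0y_jg_{10},\quad y_0y_ig_{01},\quad y_0y_jg_{01},$$

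and let $V$ be their rational span. Suppose $\gamma$ has the four admissibility properties on this dataset.

**Step 1: removing the background.** By consistency, $\gamma(f)$ depends only on $G_f$, so we may write $\gamma(G_f)$. For $v\in V$ and large $\lambda$, put

$$\Gamma(v)=\gamma\big(\lambda b+v-v(\emptyset)\big)-\gamma(\lambda b).$$

Additivity shows that $\Gamma$ does not depend on $\lambda$ and that $\Gamma(v+v')=\Gamma(v)+\Gamma(v')$. Hence $\Gamma$ is linear over $\mathbb Q$. The other properties and the symmetry of $b$ give:

- $\sum_i\Gamma_i(v)=v(N)-v(\emptyset)$;
- $\Gamma_i(v)\ge0$ if $\Delta_iv\ge0$, and so $\Gamma_i(v)=0$ if $v$ does not depend on $y_i$;
- $\Gamma_i(v)=\Gamma_j(v)$ if $v$ is symmetric in $i$ and $j$.

For a function $g$ of $y_1,\dots,y_m$ with $y_0g\in V$, define $\Lambda(g)=\Gamma_0(-y_0g)$. Since $\Delta_0(-y_0g)=g$, the linear functional $\Lambda$ is nonnegative on nonnegative functions.

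**Step 2: exchanging two features.** Let $g\in\mathcal L$, and let $\tau$ exchange $i,j\ge1$. Put $h=g_{10}-g_{01}$, so that $g-\tau g=(y_i-y_j)h$. As $h$ does not depend on $y_0$, $y_i$ or $y_j$,

$$\begin{aligned}\Gamma_0(y_0y_ih)&=\Gamma_i(y_0y_ih)=\Gamma_i\big(y_0(y_i+y_j)h\big)\\&=\Gamma_j\big(y_0(y_i+y_j)h\big)=\Gamma_j(y_0y_jh)=\Gamma_0(y_0y_jh).\end{aligned}$$

Therefore

$$\Lambda(\tau g)=\Lambda(g).\tag{5}$$

**Step 3: a known subset has positive weight.** For $a+c\le m$, include in $\mathcal L$ the test

$$d_{a,c}=y_1\cdots y_a\,(1-y_{a+1})\cdots(1-y_{a+c}).$$

The game $-y_0y_1\cdots y_a$ rises by $1$ from $\emptyset$ to $N$. It is symmetric in $a+1$ features and ignores the rest, so $\Lambda(d_{a,0})=1/(a+1)$.

For $a+c<m$, the difference $d_{a,c}-d_{a,c+1}$ is $d_{a+1,c}$ with features $a+1$ and $a+c+1$ exchanged. Equation 5 gives $\Lambda(d_{a,c+1})=\Lambda(d_{a,c})-\Lambda(d_{a+1,c})$. By induction on $c$,

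$$\Lambda(d_{a,c})=\frac{a!\,c!}{(a+c+1)!}.\tag{6}$$

**Step 4: weighing computations.** Let $m=2r$, where $r$ is fixed in Step 5. For a function $J$ of bits $\xi_1,\dots,\xi_r$, define

$$\tilde J(y)=J(y_1,\dots,y_r)\prod_{t=1}^r\mathbf 1[y_t\ne y_{r+t}],\qquad W(J)=\Lambda(\tilde J).$$

Exchanging features $t$ and $r+t$ in $\tilde J$ flips the bit $\xi_t$ in $J$.

A *program* is a sequence of constraints. Each sets one bit equal to a function of at most two other bits, and the bit being set occurs in no earlier constraint. We identify a program with the indicator that all its constraints hold. For every program used below, include in $\mathcal L$ the encodings $\tilde J$ of all its prefixes, including the empty and the full one.

Suppose $J'$ extends a prefix $J$ by setting $\xi_t$. Then $J'$ and its image under flipping $\xi_t$ sum to $J$. Equation 5 gives $W(J')=W(J)/2$.

The program that sets all $r$ bits to $1$ has encoding $d_{r,r}$. By Equation 6 its weight is $\kappa=r!\,r!/(2r+1)!>0$, so the empty program has weight $2^r\kappa$. It follows that

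$$W(J)=2^{\,r-s}\kappa\quad\text{for each included program $J$ with $s$ constraints.}\tag{7}$$

**Step 5: sources and sinks.** Assume all gates have fan-in at most two, and attach the labeling circuit to $\mathrm{succ}$ as an extra output. Our $r$ bits are two strings $u,u'\in\{0,1\}^\ell$, one bit for each gate of $\mathrm{succ}$ on input $u$, and one for each gate of $\mathrm{pred}$ on input $u'$. Let $\xi_*$ be the bit holding the label of $u$. Consider three programs:

- $J_1$ evaluates $\mathrm{succ}$ on $u$, sets $u'=\mathrm{succ}(u)$, and evaluates $\mathrm{pred}$ on $u'$.
- $J_2$ evaluates $\mathrm{pred}$ on $u'$, sets $u=\mathrm{pred}(u')$, and evaluates $\mathrm{succ}$ on $u$.
- $J_0$ sets $u'=0$ and then runs $J_2$.

Also include in $\mathcal L$ the encodings of $J_1J_2$, $J_1\xi_*$ and $J_1J_2\xi_*$.

Both $J_1$ and $J_2$ have $r-\ell$ constraints, while $J_0$ has $r$. By Equation 7, $W(J_1)=W(J_2)$ and $W(J_0)=\kappa$. We have $J_0\le J_2$, and $J_0J_1=0$ because $\mathrm{succ}(\mathrm{pred}(0))\ne0$. Thus $J_2-J_1J_2\ge J_0$ pointwise. Writing $Z=J_1-J_1J_2$, we obtain

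$$W(Z)=W(J_2-J_1J_2)\ge\kappa>0.\tag{8}$$

The function $Z$ equals $1$ exactly on the runs of $J_1$ whose input $u$ is a sink, and is $0$ elsewhere.

For (a), Equation 4 gives $W(Z)=\sum_\pi p_\pi\tilde Z(\pi_{<0})$. By Equation 8, some listed ordering has $\tilde Z(\pi_{<0})=1$, and this subset encodes a sink.

For (b), let $f$ and $f'$ be the models that Lemma 1 computes for $-y_0\widetilde{J_1\xi_*}$ and $-y_0\widetilde{J_1J_2\xi_*}$. Then $\gamma_0(f)-\gamma_0(f')=W(Z\xi_*)$. If all sinks have label $0$, then $Z\xi_*=0$. If all have label $1$, then $Z\xi_*=Z$ and Equation 8 applies. ∎

## 6 Consistent gain attribution does not require counting

We now show that the properties can be met without computing SHAP. We first give a direct construction that uses strong oracles. We then give one that needs only SINK, matching Theorem 3.

Both use a linear description of gain. Let $\Pi_S$ be the $n\times n$ matrix that averages over rows agreeing on $S$, and put $H(S)=\Pi_S-\Pi_\emptyset$. View $f$ as its vector of outputs. Since $\Pi_S$ is an orthogonal projection,

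$$G_f(S)=\langle ff^{\top},H(S)\rangle.\tag{9}$$

The integer matrix $n!\,H(S)$ is computable in polynomial time.

We use two results of Grötschel, Lovász and Schrijver (1988, Chapter 6). They apply to rational polyhedra with a known polynomial bound on the bit length of each defining inequality or, for polytopes, of each vertex.

- **(E1)** Linear optimization and separation reduce to each other in polynomial time.
- **(E2)** With a separation oracle, one can decide emptiness in polynomial time. For a nonempty polyhedron, one can also find affinely independent points in it that span its affine hull.

### 6.1 Meeting every property in the polynomial hierarchy

**Theorem 4.** *Some globally accurate, strictly consistent, anonymous and additive method is computable in polynomial time with a $\Sigma_2^p$ oracle. If anonymity is weakened to equal treatment, an NP oracle suffices.*

*Proof.* From the dataset alone we compute matrices $a_i$, and we set $\gamma_i(f)=\langle ff^\top,a_i\rangle$. Let $C_i$ be the convex hull of the matrices $\Delta_iH(S)$.

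By Equation 9, global accuracy follows from $\sum_ia_i=H(N)$. Consistency and additivity follow from $a_i\in C_i$. Strict consistency follows if $a_i$ is in the relative interior of $C_i$, since a linear functional that is nonnegative on $C_i$ and positive somewhere on it is positive on that interior.

For anonymity, call a triple $(\sigma,c,c')$ *valid* if $\langle c',H(\sigma S)\rangle=\langle c,H(S)\rangle$ for all $S$. It suffices to impose, for all valid triples,

$$\langle c',a_{\sigma(i)}\rangle=\langle c,a_i\rangle\qquad(i\in N).$$

For fixed $\sigma$, the valid pairs $(c,c')$ form a subspace, which has a basis of polynomial bit length by Cramer's rule. Validity is a coNP condition. So prefix search with a $\Sigma_2^p$ oracle finds a valid triple whose equations are not implied by those found so far, whenever one exists. After at most $Mn^2$ rounds, all the equations are implied.

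For equal treatment alone, require instead that $a_i-a_j$ lie in the span of the matrices $H(S)-H(\tau S)$, where $\tau$ exchanges $i$ and $j$. An NP oracle finds a basis of this span, one subset at a time.

In either case, let $\mathcal K$ be the set of points of $\prod_iC_i$ that satisfy the linear equations. SHAP gives a point of $\mathcal K$. This point lies in the relative interior of $\prod_iC_i$, because all weights in Equation 1 are positive. Hence the relative interior of $\mathcal K$ lies in that of $\prod_iC_i$.

An NP oracle optimizes linear functions over each $C_i$, so (E1) gives separation for $\mathcal K$. The average of the points supplied by (E2) lies in the relative interior of $\mathcal K$, and we take it as $(a_i)$. ∎

By Toda's theorem that $\mathrm{PH}\subseteq\mathrm P^{\#\mathrm P}$ (Toda, 1991), these methods are not #P-hard unless the polynomial hierarchy collapses.

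### 6.2 Finding a balanced list with a SINK oracle

For $i<j$, let $\tau_{ij}\pi$ be the ordering $\pi$ with $i$ and $j$ exchanged. Define the integer matrices

$$D_{ij}(\pi)=n!\,\big[\Delta_iH(\pi_{<i})-\Delta_jH(\pi_{<j})\big],\qquad A_{ij}(\pi)=D_{ij}(\pi)-D_{ij}(\tau_{ij}\pi).$$

Let $A(\pi)$ collect all the $A_{ij}(\pi)$ in one vector. Algorithm 1 finds a convex combination of these vectors that equals zero. It follows the "ellipsoid against hope" approach of Papadimitriou and Roughgarden (2008), which runs the ellipsoid method on a system known to be infeasible.

**Algorithm 1: Balanced orderings**

1. Run the emptiness test (E2) on $\{c:\langle c,A(\pi)\rangle\le-1\text{ for all }\pi\}$.
2. Answer each separation query $c$ with an ordering $\pi$ such that $\langle c,A(\pi)\rangle\ge0$, and record $\pi$. If $A(\pi)=0$, return that ordering alone.
3. By linear programming, return probabilities on the recorded orderings with $\sum_\pi p_\pi A(\pi)=0$.

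**Theorem 5.** *With a SINK oracle, Algorithm 1 runs in polynomial time and returns a balanced list.*

*Proof.* **Step 2 reduces to SINK.** Scale $c$ to be integral, and put $t_{ij}(\pi)=\langle c_{ij},A_{ij}(\pi)\rangle$. By construction, $t_{ij}(\tau_{ij}\pi)=-t_{ij}(\pi)$. Form a directed multigraph on orderings, with $t_{ij}(\pi)$ arcs from $\tau_{ij}\pi$ to $\pi$ whenever this number is positive. Then

$$\langle c,A(\pi)\rangle=\operatorname{indeg}(\pi)-\operatorname{outdeg}(\pi).$$

Take any ordering $\pi_0$, and return it if this quantity is nonnegative. Otherwise, number the incoming and the outgoing arcs at each ordering, and link the $k$th incoming arc to the $k$th outgoing arc. Arcs have names of polynomial length, and both links of an arc are computable in polynomial time.

The last outgoing arc of $\pi_0$ has no predecessor. If it also has no successor, return its head. Otherwise rename it $0$, and let missing links and unused names point to themselves. This is a SINK instance, and each of its sinks is an arc without a successor. The head of such an arc has more incoming than outgoing arcs, as required.

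**Step 3 is feasible.** Every $c$ violates some inequality, so the test reports an empty polyhedron. The same run is valid for the polyhedron defined by the recorded inequalities alone, so that polyhedron is empty too. Farkas' lemma now gives the required probabilities.

**The list is balanced.** Suppose $G_f$ is symmetric in $i$ and $j$. Exchanging them in an ordering then exchanges their contributions, so

$$\langle ff^\top,A_{ij}(\pi)\rangle=2\,n!\,\big[\Delta_iG_f(\pi_{<i})-\Delta_jG_f(\pi_{<j})\big].$$

Averaging with the probabilities $p_\pi$ gives $\gamma_i(f)=\gamma_j(f)$. ∎

Together, Theorems 3 and 5 characterize both the cost of finding orderings and the decision power of the attribution values alone. Say that a promise problem *reduces to admissible attribution* if one polynomial-time algorithm decides it whichever admissible method answers its queries.

**Corollary 1.** *Finding a balanced list is equivalent to SINK under polynomial-time Turing reductions. A promise problem reduces to admissible attribution if and only if it Turing reduces to SINK in polynomial time.*

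*Proof.* The first claim is Theorem 3(a) together with Theorem 5.

Suppose a problem reduces to admissible attribution. Run Algorithm 1 once for each distinct dataset queried, and answer by Equation 4. The properties never compare datasets, so these answers belong to an admissible method.

Conversely, suppose a polynomial-time algorithm decides the problem for all valid SINK answers. Finding a valid run of this algorithm is a total NP search problem that Turing reduces to SINK. PPADS is closed under Turing reductions (Buss and Johnson, 2012), so a run can be recovered from any sink of a single instance. Label each string by the answer of the run recovered from it, or by $0$ if there is none. On inputs that meet the promise, all sinks have the correct label, and Theorem 3(b) reveals it. ∎

The corollary limits improvement in both directions. First, SAT does not reduce to admissible attribution unless NP = coNP, because sinks can be guessed and checked.

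Second, Bitansky, Paneth and Rosen (2015) study Sink-of-Verifiable-Line, a promise search problem that has a unique solution and reduces to PPAD. They prove that it has no polynomial-time algorithm if subexponentially secure indistinguishability obfuscation and injective one-way functions exist. Applying the corollary to each bit of the solution shows that, under the same assumption, no admissible method runs in polynomial time.

## 7 Conclusion

When gain is defined by the conditional expectations of a dataset, the usual axioms do not single out SHAP, and they can be met within the polynomial hierarchy. This freedom does not yield a fast exact method. Young's three axioms rule out polynomial time unless NP = RP. Replacing anonymity by equal treatment and additivity leads to PPADS.

Three questions remain open. We do not know whether Theorem 3(b) holds without additivity, or whether the lower bounds hold for binary features. For anonymous methods, a gap also remains between our NP lower bound and our $\Sigma_2^p$ upper bound.
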